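# Optimal rates for capital allocation by a Kiefer–Wolfowitz mirror algorithm: the third moment is critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex risk indicator is to be minimized over the allocations of a fixed capital among $d$ lines, by evaluating a possibly discontinuous loss on $N$ scenarios. In high dimension we determine the best possible error, up to constants, for every moment order $p>1$ of the loss. For a Lipschitz gradient and polynomially many evaluations, it is $(\ln d/N)^{1/3}$ if $p\ge3$, and $N^{-(p-1)/(2p)}$ times an explicit logarithmic factor if $p<3$. A one-pass mirror algorithm attains it. Exhaustive search reaches $(\ln d/N)^{1/3}$ as soon as $p\ge2$, so for $2\le p<3$ no efficient algorithm is statistically optimal. For an arbitrary convex set, a nonsmooth indicator, finite variance and large $N$, the best error with polynomially many evaluations is $d/\sqrt N$, up to logarithms.

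*Key words and phrases.* Risk indicators, optimal allocation, stochastic algorithms, heavy tails, minimax rates.

## 1. Introduction

An insurer that has fixed its solvency capital still has to share it among $d$ lines of business, usually on the basis of simulated scenarios. With the total capital as unit, an allocation is a point of
$$\mathcal U=\{x\in\mathbb R_+^d:\ x_1+\dots+x_d=1\}.$$
If $Y_j^k$ is the cumulated gain of line $k$ after $j$ periods, its reserve is $R_j^k=x_k+Y_j^k$. An allocation may be judged by the multivariate ruin probability, by Loisel's indicator [12]
$$B(x)=\sum_{k=1}^d\sum_{j=1}^n\mathbb P\Big(R_j^k<0,\ \sum_l R_j^l>0\Big),$$
or by the penalized version of $B$ due to Cénac, Maume-Deschamps and Prieur [3]. Each has the form
$$I(x)=\mathbb E\,\mathcal I(x,\mathcal Y),$$
where $\mathcal Y$ is a scenario. For the first two, $\mathcal I(\cdot,\mathcal Y)$ is a step function.

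For convex $I$ of class $C^2$, the authors of [3] combine the mirror algorithm [13] with Kiefer–Wolfowitz differences, evaluating each scenario at $2d$ allocations. Their convergence theorem asks nothing of the sample loss except a moment: order $2$ for $L^1$ convergence, and order $p>2$ for almost sure convergence. Balancing the bound in their Remark 6 gives $N^{-1/4}$, and their Remark 7 raises the question of rates under higher moments.

Scenarios are costly, while evaluating another allocation on a stored scenario is cheap. We therefore ask for the smallest error that any algorithm can reach from $N$ scenarios. Put $\ell=\ln d/N$. For a Lipschitz gradient and $d\ge N$, Theorem 4.1 gives the following orders.

| Moment | Polynomially many evaluations | Unlimited evaluations |
|---|---|---|
| $p\ge3$ | $\ell^{1/3}$ | $\ell^{1/3}$ |
| $2\le p<3$ | $(\ell/\ln(1/\ell))^{(p-1)/(2p)}$ | $\ell^{1/3}$ |

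The upper bounds hold in every dimension. Thus the exponent $1/4$ is optimal for efficient algorithms under a variance bound. It improves with $p$ until $p=3$, and then stops improving. For an $\alpha$-Hölder gradient, the critical moment is $2+1/\alpha$. Theorem 6.1 treats $N\ge d^5$ and $p=2$ on any convex set. There, efficient algorithms need about $d^2/\varepsilon^2$ scenarios for accuracy $\varepsilon$, whereas about $d/\varepsilon^2$ suffice for exhaustive search. These gaps rest on no complexity assumption.

Earlier rates mostly count evaluations. The two-point theory [4] requires Lipschitz sample losses. The bounds for the simplex and the $\ell_1$ ball in [6, 11, 19] grow at least linearly with $d$. When each scenario is evaluated once, Obozov, Dvinskikh and Gasnikov [14] obtain $d^{2+1/\sqrt2}/\varepsilon^2$ on every convex body, up to logarithms, and $d^{5/2}/\varepsilon^2$ is necessary for small $\varepsilon$ [14, 16]. Adversarial errors in the values are studied in [1, 17, 18], and applied to empirical risks in [9]. Our bounds for polynomially many evaluations borrow from [17, 18] the idea of concealing the minimizer at typical points. Here this has to be done with an unbiased loss.

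Section 2 contains two gradient inequalities. The algorithm is described in Section 3 and analyzed in Section 4, and its optimality is proved in Section 5. Section 6 deals with general constraints, and Section 7 returns to the risk indicators.

## 2. Convexity properties

We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, and $e_k$ for the basis vectors. Points of $\mathcal U$ are identified with laws on $\{1,\dots,d\}$, and $x^\star$ is a minimizer of $I$. Fix $\alpha\in(0,1]$.

**Assumption 1.** The function $I$ is convex and $C^1$ on $\mathcal U$, and
$$I(y)-I(x)-\langle\nabla I(x),y-x\rangle\le\|y-x\|^{1+\alpha}\qquad(x,y\in\mathcal U).$$

As in Maurey's empirical method [15], we cut the capital into $m$ equal packets and assign them at random.

**Proposition 2.1.** *Let $x,y\in\mathcal U$ and let $K_1,\dots,K_m$ be independent with law $x$. Put*
$$b=\frac1m\sum_{r=2}^me_{K_r},\qquad X=b+\frac{e_{K_1}}m,\qquad G_k(x)=m\,\mathbb E\,I\Big(b+\frac{e_k}m\Big).$$
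*Under Assumption 1,*
$$\langle G(x),x-y\rangle\ge\mathbb EI(X)-I(y)-4m^{-\alpha}\ge I(x)-I(y)-4m^{-\alpha}.$$

*Proof.* Let $J$ be independent of the $K_r$, with law $y$. By Assumption 1,
$$m\big(I(X)-I(b+e_J/m)\big)\ge\langle\nabla I(X),e_{K_1}-e_J\rangle-4m^{-\alpha}.$$
The left side has expectation $\langle G(x),x-y\rangle$. Exchangeability gives $\mathbb E(e_{K_1}\mid X)=X$, so the scalar product on the right has expectation $\mathbb E\langle\nabla I(X),X-y\rangle\ge\mathbb EI(X)-I(y)$. The second inequality is Jensen's. □

The next inequality is used only in Section 6. It is a version of the quadratic minorant of Lattimore and György [10]. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Proposition 2.2.** *Let $\varphi$ be convex and $18$-Lipschitz on $\mathbb R^d$. Put $g=\mathbb E[\varphi(Z)Z]$ and $H=\mathbb E[\varphi(Z)(ZZ^T-\mathrm{Id})]$. If $L\ge3$, $r\ge d$ and $|v|\le r$, then*
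$$\varphi(v)\ge\mathbb E\varphi(Z)+\langle g,v\rangle+\frac{v^THv}{6rL}-3\operatorname{tr}H-120r^2e^{-L}.$$

*Proof.* Let $\psi(u)=\mathbb E\varphi(u+Z)$, so that $g=\nabla\psi(0)$ and $H=\nabla^2\psi(0)\succeq0$. For unit vectors $a,a'$, the function
$$F(t)=e^{t^2/2}a^T\nabla^2\psi(ta')a=(2\pi)^{-d/2}\int e^{t\langle a',z\rangle-|z|^2/2}\,\partial_a^2\varphi(dz)$$
is log-convex, because $\partial_a^2\varphi$ is a nonnegative measure. Since $a^T\nabla^2\psi(u)a=\mathbb E[\partial_a\varphi(u+Z)\langle a,Z\rangle]\le18$, we have $F\le30$ on $[-1,1]$. Put $\delta=30e^{-L}$. For $0\le t\le1/L$,
$$F(t)\le F(0)^{1-t}30^t\le e\max(F(0),\delta),\qquad F(0)\le F(t)^{\frac1{1+t}}30^{\frac t{1+t}}\le e\max(F(t),\delta).$$
Consequently
$$H/3-\delta\,\mathrm{Id}\preceq\nabla^2\psi(u)\preceq3H+3\delta\,\mathrm{Id}\qquad(|u|\le1/L).\tag{2.1}$$

Take $u=tv$ with $t=1/(rL)$. The gradient inequality at $u+Z$ and Gaussian integration by parts give
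$$\varphi(v)\ge\psi(u)+(1-t)\langle\nabla\psi(u),v\rangle-\operatorname{tr}\nabla^2\psi(u).$$
By convexity, $\psi(u)\ge\psi(0)+t\langle g,v\rangle$. By (2.1), $\langle\nabla\psi(u),v\rangle\ge\langle g,v\rangle+t(v^THv/3-\delta r^2)$, and the trace is at most $3\operatorname{tr}H+3d\delta$. Substituting proves the claim. □

## 3. The stochastic algorithm

**3.1. Approximate gradient.** Given $x\in\mathcal U$, draw independent copies $b_1,\dots,b_m$ of the vector $b$ of Proposition 2.1. On a single scenario, compute
$$\Psi^k(x,\mathcal Y)=\sum_{j=1}^m\mathcal I\Big(b_j+\frac{e_k}m,\mathcal Y\Big),\qquad k=1,\dots,d.$$
Then $\mathbb E\Psi(x,\mathcal Y)=G(x)$. Each $\Psi^k-\Psi^l$ is an average of $m$ Kiefer–Wolfowitz quotients with step $1/m$, taken at random base points. All $md$ evaluations are at admissible allocations.

**3.2. Truncated mirror step.** The auxiliary function is the entropy. The parameters are $m\ge1$, a gain $\gamma>0$ and a level $T\ge1$. The scenarios $\mathcal Y_1,\dots,\mathcal Y_N$ are independent copies of $\mathcal Y$.

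**Algorithm 1**

*Initialization:* $\chi_0=(1/d,\dots,1/d)$.

*Update:* for $i=1,\dots,N$, compute $\Psi_i=\Psi(\chi_{i-1},\mathcal Y_i)$ with new base points, and set
$$z_i^k=-\gamma\big(\Psi_i^k-\langle\Psi_i,\chi_{i-1}\rangle\big),\qquad \chi_i^k=\frac{\chi_{i-1}^k\exp(z_i^k\wedge T)}{\sum_l\chi_{i-1}^l\exp(z_i^l\wedge T)}.$$

*Output:* $S_N=\frac1N\sum_{i=1}^N\chi_{i-1}$.

## 4. Rate of convergence

Fix $p>1$ and put $q=p/(p-1)$.

**Assumption 2.** The loss is jointly measurable, and $\mathbb E|\mathcal I(x,\mathcal Y)|^p\le1$ for every admissible $x$.

Other constants in Assumptions 1 and 2 reduce to $1$ by rescaling the loss.

**Definition 1.** An $(N,Q)$-algorithm observes at most $Q$ values $\mathcal I(x,\mathcal Y_i)$, with $x$ admissible and $i\le N$, and returns an admissible point $S_N$. It may be randomized and adaptive, may revisit scenarios, and has unlimited computing power. It knows the class of models, but neither the loss nor the law of $\mathcal Y$. Let $\mathcal E(N,Q)$ be the infimum of the $\varepsilon$ for which some such algorithm satisfies
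$$\mathbb P\big(I(S_N)-I(x^\star)>\varepsilon\big)\le1/4$$
for every model in the class. The value $Q=\infty$ allows any finite number of evaluations.

We can now state the main result. In Sections 4 and 5, constants depend only on $p,\alpha,\kappa$.

**Theorem 4.1.** *Consider the class defined by Assumptions 1 and 2. Let $\kappa\ge3$ and $d\ge3$, and suppose that $\ell=\ln d/N$ is at most a sufficiently small constant. Put*
$$\varepsilon_p=\begin{cases}\ell^{\frac\alpha{1+2\alpha}}&\text{if }p\ge2+1/\alpha,\\[4pt] \big(\ell/\ln(1/\ell)\big)^{\frac\alpha{(1+\alpha)q}}&\text{if }1<p<2+1/\alpha.\end{cases}$$

*(i) With the parameters given below, Algorithm 1 satisfies $\mathbb EI(S_N)-I(x^\star)\lesssim\varepsilon_p$.*

*If moreover $d\ge N^{3/(1+2\alpha)}$, then:*

*(ii) $\mathcal E(N,d^\kappa)\asymp\varepsilon_p$;*

*(iii) $\mathcal E(N,\infty)\asymp\ell^{\alpha/(1+2\alpha)}$ for every $p\ge2$.*

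The variance of a difference quotient with step $1/m$ may be of order $m^2$. The gain over the classical scheme comes from the next lemma: averaged over the current allocation, the variance of our estimate is only of order $m$, however irregular the loss is.

**Lemma 4.2.** *Let $s=\min(p,2)$ and $\Psi=\Psi(x,\mathcal Y)$. Then*
$$\mathbb E\sum_kx_k\big|\Psi^k-\langle\Psi,x\rangle\big|^s\le2m,\qquad\max_k\,\mathbb E\big|\Psi^k-\langle\Psi,x\rangle\big|^p\le(2m)^p.$$

*Proof.* The second bound is Minkowski's inequality. For the first, let $K$ have law $x$ and be independent of the $b_j$. To a complex function $f$ of $X$, associate
$$\mathcal Tf=\sum_{j=1}^mD_j,\qquad D_j=f(b_j+e_K/m)-\sum_lx_lf(b_j+e_l/m).$$
Each $b_j+e_K/m$ has the law of $X$. Hence $\|\mathcal Tf\|_{L^1}\le2m\|f\|_{L^1}$ and $\mathbb E|D_j|^2\le\|f\|_{L^2}^2$.

Given $K=k$, the $D_j$ are independent with mean $a(k)=\mathbb E(f(X)\mid K_1=k)-\mathbb Ef(X)$. By symmetry, $a(K_r)$ is the orthogonal projection of $f(X)$ on the centered functions of $K_r$. These $m$ subspaces are mutually orthogonal, as in Hoeffding's decomposition [8]. Bessel's inequality gives $m\,\mathbb E|a(K)|^2\le\|f\|_{L^2}^2$, and so
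$$\|\mathcal Tf\|_{L^2}^2=m\,\mathbb E|D_1|^2+m(m-1)\,\mathbb E|a(K)|^2\le2m\|f\|_{L^2}^2.$$
By the Riesz–Thorin theorem, $\|\mathcal Tf\|_{L^s}^s\le2m\|f\|_{L^s}^s$. Apply this to $f=\mathcal I(\cdot,y)$ and integrate over the scenario $y$. □

**Lemma 4.3.** *For all values of the parameters,*
$$\mathbb EI(S_N)-I(x^\star)\le4m^{-\alpha}+\frac\ell\gamma+2me^T\gamma^{s-1}+(2m)^p\Big(\frac\gamma T\Big)^{p-1}.$$

*Proof.* For every real $z$,
$$e^{z\wedge T}\le1+z+e^T|z|^s,\qquad z\le z\wedge T+|z|^pT^{1-p}.$$
The first inequality is immediate for $z\ge1$, and follows from $e^z-1-z\le\min(z^2,|z|)$ for $z\le1$.

Since $\langle z_i,\chi_{i-1}\rangle=0$, the logarithm of the denominator in the update is at most $e^T\sum_l\chi_{i-1}^l|z_i^l|^s$. The relations $\chi_0^k=1/d$ and $\chi_N^k\le1$ therefore give
$$\sum_iz_i^k\le\ln d+e^T\sum_{i,l}\chi_{i-1}^l|z_i^l|^s+T^{1-p}\sum_i|z_i^k|^p.$$
Average over $k$ with weights $x_k^\star$ and take expectations. By Lemma 4.2, applied conditionally on the past, the right side is at most $\ln d+2Nme^T\gamma^s+N(2m\gamma)^pT^{1-p}$. By Proposition 2.1,
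$$\mathbb E\langle z_i,x^\star\rangle=\gamma\,\mathbb E\langle G(\chi_{i-1}),\chi_{i-1}-x^\star\rangle\ge\gamma\big(\mathbb EI(\chi_{i-1})-I(x^\star)-4m^{-\alpha}\big).$$
Divide by $N\gamma$ and use the convexity of $I$. □

We also use the classical median-of-means estimate [13]: from $N$ independent copies of a family of $M$ variables with second moments at most $1$, all the means can be estimated within $O(\sqrt{\ln(4M)/N})$, simultaneously with probability at least $3/4$.

*Proof of the upper bounds in Theorem 4.1.* Take $\gamma=\ell m^\alpha$. The bound of Lemma 4.3 becomes
$$m^{-\alpha}\Big[5+2e^T\ell^{s-1}m^{1+\alpha s}+2^p\big(\ell\,m^{(1+\alpha)q}/T\big)^{p-1}\Big].\tag{4.1}$$
The condition $p\ge2+1/\alpha$ is equivalent to $(1+\alpha)q\le1+2\alpha$. When it holds, take $T=1$ and $m=\lfloor\ell^{-1/(1+2\alpha)}\rfloor$. The bracket is then bounded.

Otherwise,
$$\omega=s-1-\frac{1+\alpha s}{(1+\alpha)q}>0.$$
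For $s=2$ this is the case assumption, and for $s=p$ it follows from $1+\alpha p<(1+\alpha)p$. Take
$$T=1+\frac\omega2\ln\frac1\ell,\qquad m=\big\lfloor(T/\ell)^{1/((1+\alpha)q)}\big\rfloor.$$
The bracket in (4.1) is at most $5+2e\ell^{\omega/2}T+2^p$, which is bounded. In both cases $m^{-\alpha}\lesssim\varepsilon_p$, and (i) follows.

Under the dimension condition, the algorithm makes $Nmd\le d^3$ evaluations. Markov's inequality gives the upper bound in (ii).

Finally, Proposition 2.1 with $x=y=x^\star$ shows that one of the at most $d^m$ allocations of $m$ packets has error at most $4m^{-\alpha}$. For $p\ge2$, estimate $I$ at all of them by median of means and keep the best. With probability at least $3/4$ the error is $O(m^{-\alpha}+\sqrt{m\ell})$. The choice $m=\lfloor\ell^{-1/(1+2\alpha)}\rfloor$ gives the upper bound in (iii). □

## 5. Optimality of the rate

We now assume $d\ge N^{3/(1+2\alpha)}$. As $\ell$ is small, $d$ is large. Both constructions use an integer $m\lesssim\ell^{-1/(1+2\alpha)}\le d^{1/3}$, so we may assume $m\le d^{2/5}$.

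**5.1. Hidden risky lines.** Take $m$ disjoint blocks of $n=\lfloor d/m\rfloor$ lines. Choose one line uniformly and independently in each block, and call the resulting set $\Gamma$. Sums over $k$ run over the union of the blocks. Put
$$\beta=m^{-1-\alpha},\qquad h(t)=1-(1-mt)_+^{1+\alpha},\qquad U(x)=\sum_{k\in\Gamma}h(x_k).$$
For $x\in\mathcal U$,
$$0\le h(x_k)\le1,\qquad\sum_kh(x_k)\le2m.\tag{5.1}$$
The derivative of $-\beta h$ is $-(1+\alpha)(1/m-t)_+^\alpha$. It is nondecreasing and $\alpha$-Hölder with constant $1+\alpha$. Hence $-\beta\sum_ka_kh(x_k)$ satisfies Assumption 1 whenever all $a_k\in[0,1]$. If $a_k=1$ on $\Gamma$, this function equals $-\beta m$ at the uniform allocation on $\Gamma$.

**Lemma 5.1.** *Given $\Gamma$, let the data $D_k$ be independent, with law $P_1$ for $k\in\Gamma$ and law $P_0$ otherwise. Assume that $\Lambda=dP_1/dP_0$ satisfies $\mathbb E_0\Lambda^{31}\le d$. Let $x^{(1)},\dots,x^{(M)}\in\mathcal U$ be functions of the data and of an independent seed. Then, for $t\ge22$,*
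$$\mathbb P\big(\max_jU(x^{(j)})>t\big)\le Md^{-t/10}+O(d^{-1/10}).$$

*Proof.* Under either law, $\Lambda>d^{1/10}$ has probability at most $d^{-2}$. Under $P_0$, the variable $\Lambda$ has mean $1$ and variance at most $d^{2/31}$. Chebyshev's inequality, applied to the $n-1$ lines of a block outside $\Gamma$, shows that the sum of the $\Lambda(D_k)$ over that block is less than $n/2$ with probability $O(d^{2/31}/n)$. Since $n\ge d^{3/5}/2$, outside an event of probability $O(d^{-1/10})$ every $\Lambda(D_k)$ is at most $d^{1/10}$ and every block sum is at least $n/2$.

Condition on such data and on the seed. The $m$ hidden lines are still independent, with laws proportional to $\Lambda(D_k)$ in each block. All these probabilities are at most $4d^{-1/2}$. By (5.1), $U(x^{(j)})$ is a sum of independent $[0,1]$-valued variables, with total mean at most $8d^{-1/10}$. Chernoff's bound shows that it exceeds $t$ with probability at most $(8e\,d^{-1/10}/t)^t\le d^{-t/10}$. Sum over $j$. □

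**5.2. Gaussian scenarios.** A scenario is a vector $\zeta$ with independent coordinates $\zeta_k\sim\mathcal N(\mathbf 1_\Gamma(k),465/\ell)$. The loss is
$$\mathcal I_0(x,\zeta)=-\beta\sum_k\zeta_kh(x_k),$$
so that $I=-\beta U$. By (5.1), the loss is Gaussian, with mean at most $m^{-\alpha}$ in absolute value and variance at most $930\,m^{-1-2\alpha}/\ell$. Assumption 2 holds for $m=\lceil c_1\ell^{-1/(1+2\alpha)}\rceil$ with $c_1$ large.

Let $D_k$ be the $N$ observations of $\zeta_k$. Then
$$\mathbb E_0\Lambda^{31}=\exp\Big(\frac{31\cdot30}2\cdot\frac{N\ell}{465}\Big)=d.$$
However many evaluations are made, the output is a function of these data and of the seed. By Lemma 5.1, $U(S_N)\le22$ with probability at least $1/2$. On this event,
$$I(S_N)-I(x^\star)\ge\beta(m-22)\ge m^{-\alpha}/2.$$
The same probability bound holds for at least one fixed $\Gamma$. This proves the lower bound in (iii), and in (ii) for $p\ge2+1/\alpha$.

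**5.3. Rare common shocks.** Let $p<2+1/\alpha$, $t=10\kappa+10$ and $\lambda=\ell/(300\ln m)$. A scenario contains a shock with probability $\lambda$. A shock hits every line of $\Gamma$, and each other line independently with probability $1/m$. Put $\zeta_k=1/\lambda$ if line $k$ is hit, and $\zeta_k=0$ otherwise. The mean of $\mathcal I_0$ is now
$$I(x)=-\beta U(x)-\frac\beta m\sum_{k\notin\Gamma}h(x_k)\ge-\beta\big(U(x)+2\big).$$
We use the loss
$$\mathcal I(x,\zeta)=\begin{cases}\mathcal I_0(x,\zeta)&\text{if }U(x)\le t,\\ I(x)&\text{if }U(x)>t,\end{cases}$$
which has the same mean at every $x$.

Let us check Assumption 2. If $U(x)>t$, the loss is at most $2m^{-\alpha}$ in absolute value. Suppose $U(x)\le t$. Given a shock, the sum of the $h(x_k)$ over the lines hit outside $\Gamma$ has independent terms in $[0,1]$ and mean at most $2$. Its exponential moment is at most $e^{2(e-1)}$. Hence $\mathbb E|\mathcal I(x,\zeta)|^p\lesssim\beta^p\lambda^{1-p}$. Both bounds are at most $1$ for
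$$m=\Big\lceil c_1\big(\ln(1/\ell)/\ell\big)^{1/((1+\alpha)q)}\Big\rceil$$
with $c_1$ large.

By Markov's inequality, with probability at least $9/10$ the number $\nu$ of shocks in the sample is at most $\ln d/(30\ln m)$. Condition on such shock times, which are independent of $\Gamma$, and let $D_k$ record which shocks hit line $k$. The likelihood ratio is $m^\nu$ if all of them do, and $0$ otherwise. Thus $\mathbb E_0\Lambda^{31}=m^{30\nu}\le d$.

Run a given $(N,d^\kappa)$-algorithm with $\mathcal I_0$ in place of $\mathcal I$. Its evaluation points and its output are functions of the data and the seed. By Lemma 5.1, they all satisfy $U\le t$ with conditional probability $1-O(d^{-1/10})$. On that event the two losses give the same answers, so the actual run is identical.

With probability at least $1/2$, the error is therefore at least $\beta(m-t-2)\ge m^{-\alpha}/2\gtrsim\varepsilon_p$. Again this holds for some fixed $\Gamma$. Theorem 4.1 is proved. □

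## 6. General sets of constraints

Let $C$ be a compact convex set of dimension $d\ge2$, and let $N\ge2$. By John's theorem, we may assume that $C\subset\mathbb R^d$ lies between the centered Euclidean balls of radii $1$ and $d$. The class now consists of all models on $C$ with a convex continuous mean that satisfy Assumption 2 with $p=2$. In particular $|I|\le1$. All constants in this section are absolute.

**Theorem 6.1.** *For every such $C$:*

*(i) Algorithm 2 below, which makes one pass with $d$ evaluations per scenario, gives $\mathcal E(N,dN)\lesssim d\ln^2(dN)/\sqrt N$.*

*(ii) If $N\ge d^5$ and $k=\ln(20(Q+1))\le d/8$, then $\mathcal E(N,Q)\ge d/(38k\sqrt N)$.*

*(iii) $\mathcal E(N,\infty)\lesssim\sqrt{d\ln(dN)/N}$.*

**6.1. The algorithm.** We adapt the online Newton method of [5, 10]. The radial extension comes from [5] (see also [7]), but we center it at the current point. The quadratic correction in the update is inspired by Catoni [2].

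Put $C'=(1-1/N)C$. Given $\chi\in C'$ and an invertible matrix $A$, let
$$\nu(z)=\max\big(1,2\|Az\|_{C-\chi}\big),$$
where $\|\cdot\|_{C-\chi}$ is the gauge of $C-\chi$. Choose $a$ with $1/2\le a\,\mathbb E\nu(Z)\le1$, which requires no evaluation of the loss. Set
$$\Phi(z,y)=a\Big[\nu(z)\,\mathcal I\Big(\chi+\frac{Az}{\nu(z)},y\Big)+5(\nu(z)-1)\Big],\qquad\varphi(z)=\mathbb E\Phi(z,\mathcal Y).$$
With independent copies $Z_1,\dots,Z_d$ of $Z$, define
$$\hat g=\frac1d\sum_j\Phi(Z_j,\mathcal Y)Z_j,\qquad\hat H=\frac1d\sum_j\Phi(Z_j,\mathcal Y)(Z_jZ_j^T-\mathrm{Id}).$$
Let $V\ge1$ be the constant of Lemma 6.2 and $c_2$ a large constant. The parameters are
$$L=c_2\ln(dN),\qquad r=10^4dL^2,\qquad\gamma=\frac r{20\sqrt{VN}},\qquad\theta=\frac\gamma{6rL}.$$

**Algorithm 2**

*Initialization:* $\chi_0=0$, $A_0=\mathrm{Id}$.

*Update:* for $i=1,\dots,N$, compute $\hat g,\hat H$ from $(\chi_{i-1},A_{i-1},\mathcal Y_i)$, and set
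$$M=\mathrm{Id}+\theta\hat H+\theta^2\hat H^2,\qquad A_i=A_{i-1}M^{-1/2}.$$
Let $\chi_i$ be the projection of $\chi_{i-1}-\gamma A_{i-1}M^{-1}\hat g$ on $C'$ for the norm $|A_i^{-1}\cdot|$.

*Output:* $S_N=\frac1N\sum_{i=1}^N\chi_{i-1}$.

The update is well defined because $M\succeq\frac34\mathrm{Id}$.

**6.2. Convergence.** Let $x^\circ$ minimize $I$ on $C'$. By convexity, $I(x^\circ)\le I(x^\star)+2/N$.

**Lemma 6.2.** *The function $\varphi$ is convex and $18$-Lipschitz, and $\varphi(A^{-1}\cdot)$ is $12N$-Lipschitz. With $w=A^{-1}(x^\circ-\chi)$,*
$$\mathbb E\varphi(Z)-\varphi(w/2)\ge\tfrac18\big(I(\chi)-I(x^\circ)\big).\tag{6.1}$$
*Moreover, $\mathbb E|\hat g|^2\le V$ and $\mathbb E\hat H^2\preceq V\,\mathrm{Id}$ for an absolute constant $V$.*

*Proof.* The function $(z,t)\mapsto tI(\chi+Az/t)+5(t-1)$ is convex on $\{t>0,\ t\ge\|Az\|_{C-\chi}\}$. Its slope in $t$ between $\nu(z)/2$ and $\nu(z)$ is at least $5-3>0$. Its minimum over $t\ge\nu(z)$ is thus $\varphi(z)/a$, which is therefore convex.

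The function $2\|Az\|_{C-\chi}$ is a supremum of linear forms $\langle u,z\rangle$, each satisfying $\mathbb E\nu(Z)\ge\mathbb E\langle u,Z\rangle_+=|u|/\sqrt{2\pi}$. So $a\nu$ is $3$-Lipschitz. Also $\|x\|_{C-\chi}\le N|x|$. A convex function bounded above by a constant plus $c|z|$ is $c$-Lipschitz, so both Lipschitz bounds follow from $\varphi\le6a\nu$ and $a\le1$.

Next, $\nu(w/2)=1$, so $\varphi(w/2)\le a(I(\chi)+I(x^\circ))/2$. If $\mathbb E\nu(Z)\le2$, then $a\ge1/4$, and $\mathbb E\varphi(Z)\ge\varphi(0)=aI(\chi)$ gives (6.1). Otherwise $\varphi\ge a(4\nu-5)$ shows that the left side of (6.1) is at least $a(4\mathbb E\nu(Z)-6)\ge1/2$, while the right side is at most $1/4$.

Finally, $\mathbb E(\Phi^2\mid Z)\le36(a\nu(Z))^2$, and $a\nu(Z)$ has a bounded fourth moment by Gaussian concentration. Let $P(Z)$ be $Z$, or $(ZZ^T-\mathrm{Id})v$ with $|v|=1$. In an orthonormal basis containing $v$, the coordinates of $P(Z)$ are orthogonal in $L^2$, with squared norms at most $2$. Conditioning on $\mathcal Y$ and using Bessel's inequality, we get
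$$\mathbb E\Big|\frac1d\sum_j\Phi(Z_j,\mathcal Y)P(Z_j)\Big|^2\le2\,\mathbb E\Phi^2+\frac1d\,\mathbb E\big[\Phi^2|P(Z)|^2\big].$$
Since $\mathbb E|P(Z)|^4\lesssim d^2$, the Cauchy–Schwarz inequality bounds the right side by a constant. □

*Proof of Theorem 6.1 (i).* Put
$$W_i=|A_i^{-1}(x^\circ-\chi_i)|^2,\qquad P_i=(A_iA_i^T)^{-1},\qquad\Delta_i=I(\chi_{i-1})-I(x^\circ)\ge0.$$
Let $\tau=N\wedge\inf\{i:W_i>r^2\}$. Write $\mathbb E_i$ for the expectation given the first $i-1$ steps, and $H_i=\mathbb E_i\hat H$. Note that $N\theta^2V\le1$ and $\theta r\le\gamma$.

The projection does not increase the distance to $x^\circ$, so
$$W_i\le w^TMw+2\gamma\langle\hat g,w\rangle+\gamma^2\hat g^TM^{-1}\hat g.$$
For $i\le\tau$, Proposition 2.2 at $v=w/2$ and Lemma 6.2 give
$$\mathbb E_iW_i\le W_{i-1}-\frac\gamma2\Delta_i+12\gamma\operatorname{tr}H_i+480\gamma r^2e^{-L}+3\gamma^2V.\tag{6.2}$$

To bound the traces, write $A=A_{i-1}$, so that $P_i=A^{-T}MA^{-1}$. Since $H_i=\mathbb E[\nabla\varphi(Z)Z^T]$ and $|A^{-T}\nabla\varphi|\le12N$,
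$$\mathbb E_i\operatorname{tr}P_i\le(1+\theta^2V)\operatorname{tr}P_{i-1}+12N\theta\sqrt{\operatorname{tr}P_{i-1}}\le(1+2/N)\operatorname{tr}P_{i-1}+144N^2.$$
Hence $\mathbb E\operatorname{tr}P_\tau\le e^2(d+144N^3)$, and by concavity $\mathbb E\ln\det P_\tau\le dL$. On the other hand, $\ln(1+t+t^2)\ge t-t^2$ for all real $t$, so $\mathbb E_i\ln\det M\ge\theta\operatorname{tr}H_i-d/N$. It follows that
$$\theta\,\mathbb E\sum_{i\le\tau}\operatorname{tr}H_i\le2dL.$$

Summing (6.2), we obtain, for $c_2$ large,
$$\mathbb E\Big[W_\tau+\frac\gamma2\sum_{i\le\tau}\Delta_i\Big]\le d^2+144\,rdL^2+480N\gamma r^2e^{-L}+\frac{3r^2}{400}\le\frac{r^2}{40}.$$
With probability at least $39/40$, the bracket is at most $r^2$. Then $\tau=N$, and
$$I(S_N)-I(x^\star)\le\frac{2r^2}{\gamma N}+\frac2N\lesssim\frac{dL^2}{\sqrt N}.\qquad\square$$

**6.3. Optimality.** *Proof of Theorem 6.1 (ii).* We use a hidden direction, in the manner of Risteski and Li [17]. Put $\rho=\sqrt{2k/d}\le1/2$. For a unit vector $y$, let $f_y$ be the maximum of the two convex functions
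$$\sqrt{1-\rho^2}\,\big|x-\langle x,y\rangle y\big|-\rho\langle x,y\rangle,\qquad2\sup\{\langle v,x\rangle:|v|\le1,\ \langle v,y\rangle\le\rho\}-3\rho.$$
Then $f_y(y)=-\rho$, and $|f_y|\le2d$ on $C$.

On the cone $K_y=\{|\langle x,y\rangle|\le\rho|x|\}$, the first function lies between $(1-2\rho^2)|x|$ and $|x|$, and the second equals $2|x|-3\rho$. Let $f_0(x)=\max(|x|,2|x|-3\rho)$. Distinguishing $|x|\ge3\rho$ from $|x|<3\rho$, we find
$$f_y\ge0\quad\text{and}\quad0\le f_0-f_y\le6\rho^3\qquad\text{on }K_y.$$

Let $\zeta$ be Bernoulli with parameter $1/(10N)$, put $\beta=1/(19\rho^3\sqrt N)$, and set
$$\mathcal I(x,\zeta)=\beta\Big[f_y(x)+(1-10N\zeta)\big(f_0(x)-f_y(x)\big)\mathbf 1_{K_y}(x)\Big].$$
The mean is $\beta f_y$. The second moment is at most $\beta^2(4d^2+360N\rho^6)\le1$, because $N\rho^6\ge8d^2$. When $\zeta=0$, the loss equals $\beta f_0$ on $K_y$.

Draw $y$ uniformly on the sphere, and run the algorithm on the answers $\beta f_0$. Its $Q$ evaluation points and its output are independent of $y$. Each lies outside $K_y$ with probability at most $2e^{-d\rho^2/2}=1/(10(Q+1))$. So, with probability at least $4/5$, they all lie in $K_y$ and all $N$ scenarios are zero. The actual run is then identical, and its error is at least $\beta\rho=d/(38k\sqrt N)$. This holds with probability at least $4/5$ for some fixed $y$. □

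*Proof of Theorem 6.1 (iii).* Since $|I|\le1$ on $C$, convexity makes $I$ $2N$-Lipschitz on $C'$. Apply the median-of-means estimate to an $N^{-2}$-net of $C'$ with at most $(3dN^2)^d$ points. □

## 7. Application to risk indicators

On $\mathcal U$, the solvency of the whole company does not depend on the allocation. Loisel's indicator is thus
$$B(x)=\sum_kB_k(x_k),\qquad B_k(t)=\sum_{j=1}^n\mathbb P\Big(-Y_j^k>t,\ \sum_lY_j^l>-1\Big).$$
Suppose that the densities $-B_k'$ are nonincreasing and uniformly $\alpha$-Hölder on $[0,1]$. Then $B$ satisfies Assumption 1 after rescaling, whatever the dependence between lines and periods. Its sample loss counts local insolvencies and has zero derivative almost everywhere. Assumption 2 bounds the $p$th moment of this count, and so measures the severity of joint defaults. If the densities are Lipschitz and the count has a bounded third moment, Algorithm 1 reaches accuracy $\varepsilon$ from $O(\varepsilon^{-3}\ln d)$ scenarios. The ruin probability has a bounded loss, so the rate $\ell^{\alpha/(1+2\alpha)}$ applies whenever it satisfies Assumption 1.

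The lower bounds concern the general setting of the convergence theorem of [3], in which only the mean is convex. They do not exclude faster methods for convex sample losses, such as the penalized indicator of [3] restricted to $\mathcal U$. Two questions remain open: the rate between the regimes of Theorems 4.1 and 6.1, and whether the factor $d$ in Theorem 6.1 can be reduced when $p>2$.
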